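# The Accuracy Cost of Distributional Fidelity in Every District

Claude

*Autonomous unpublished manuscript*

## Abstract

Imputed race labels can be chosen so that their counts agree with the underlying probabilities in a state, or in each of its counties. The labels are later tallied, however, over districts and brackets that cut across counties and overlap one another. We ask how much accuracy it costs to get all of these counts right at once.

For independent, Bayes optimal scores with densities bounded above and below, the answer is a Gaussian small-ball exponent. Suppose white noise meets one eighth of every count tolerance with probability $e^{-L}$. Then $O(L)$ additional misclassified people suffice, provided the tolerances leave room for integer rounding. A converse holds for every family of groups, up to logarithms. For $N$ people on a grid we obtain matching bounds. Keeping every count within $\Delta$ costs $\Theta\big((N/\Delta^2)\log^3(N/\Delta^2)\big)$ errors for rectangles and $\Theta\big((N/\Delta^2)^4\big)$ for convex districts. Keeping the count of every region within $D$ times its perimeter costs $Ne^{-\Theta(D^{4/3})}$.

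## 1 Introduction

A voter file vendor assigns each person one demographic label, and many customers then count those labels. One counts by legislative district, another by the area served by a polling place, and a third by age and income. The vendor does not know in advance which groups will be used. In redistricting, a group may even be drawn after its author has seen the labels.

Dong, Schein, Wang and Garg (2024) showed that assigning each person their most likely class substantially undercounts minorities. Their remedy is to maximize accuracy while matching the summed probabilities, which they call the *aggregate posterior*, either overall or in each county. They observe that overall matching can worsen geographic skews. For groups not known in advance they suggest sampling each label from its probabilities, although this is much less accurate.

This leaves a question: what is the price, in accuracy, of matching the aggregate posterior on *every* group in a large overlapping family? Counting constraints does not answer it, since there are far more possible districts than people.

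In Theorem 1, we determine the price for three geographic families. In Theorem 2, we treat arbitrary families. The price is governed by how unlikely pure noise is to satisfy the constraints, and the score distributions affect only the constants. Within the model, the results have three consequences.

1. **Unknown groups need not force a return to sampling.** Sampling leaves count errors of order $N^{1/2}$. For $0<\delta<1/8$, one labeling can have error at most $N^{3/8+\delta}$ on all convex districts while giving up only $O(N^{-8\delta})$ in its accuracy rate.
2. **Shape matters.** At tolerance $N^{1/3}$, fidelity on all rectangles costs a vanishing fraction of the labels. Fidelity on all convex districts costs a constant fraction, if it is feasible at all.
3. **Protecting every region is cheap if irregular regions get more slack.** When tolerances are proportional to perimeter, the price falls faster than exponentially in the constant of proportionality.

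### 1.1 Model and methods summary

There are $N\ge2$ people and $K\ge2$ classes. The attributes that define groups, such as address and age, are fixed. The remaining features, such as names, are random. Accordingly, the score vectors $q_1,\dots,q_N$ are independent random points of the probability simplex, and their distributions may differ.

We assume that each $q_i$ has a density between $1/B$ and $B$ with respect to the uniform distribution. We also assume that the scores are Bayes optimal: given all scores, the true class of person $i$ has law $q_i$. Constants $c,C>0$ may change from line to line. They, and those implicit in $\asymp$, depend only on $K$ and $B$ unless stated otherwise.

A *decision rule* sees all scores and outputs labels $a_i\in\{e_1,\dots,e_K\}$, possibly at random. Its expected number of correct labels is $\sum_i\mathbb E\langle a_i,q_i\rangle$.

#### 1.1.1 Decision desiderata

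**(1) No bias.** A rule is *unbiased* if $\mathbb Ea_i=\mathbb Eq_i$ for every $i$. Equivalently, its expected count error vanishes on every fixed set of people.

**(2) Fidelity on a family of groups.** A *group* is a membership vector $S\in[0,1]^N$, and comes with a tolerance $\Delta_S\ge1$. A family of groups defines the closed, symmetric, convex *tolerance set*
$$T=\{w\in\mathbb R^N:\ |\langle S,w\rangle|\le\Delta_S\text{ for every group }S\}.$$
A rule is *$T$-faithful* if, almost surely, $(a_{iy}-q_{iy})_{i\le N}\in T$ for every class $y$. This guarantee covers a group chosen from the family after the labels are published.

**(3) Accuracy.** Take the fewest expected errors of an unbiased, $T$-faithful rule, and subtract the fewest expected errors of any unbiased rule. We call the difference $\operatorname{price}(T)$. It is infinite if no unbiased, $T$-faithful rule exists.

#### 1.1.2 Overview of decision rules

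**Thompson sampling** draws each label from $q_i$. It is unbiased.

**Local thresholding** gives person $i$ the label $a_i^0$ that maximizes $q_{iy}-\lambda_{iy}$, with fixed offsets $\lambda_i$ chosen to remove bias. It is the most accurate unbiased rule, and makes $\Theta(N)$ fewer errors than sampling.

**Joint optimization with rounding** solves a linear program with all the group constraints and rounds the solution without changing its mean. It attains our upper bounds. Section 5 gives the details.

## 2 Geographic Results

Let $N=n^2$, where for convenience $n$ is a power of $8$. Each person occupies one unit lot of $[0,n]^2$. A region is identified with the group in which each person is weighted by the area of their lot inside the region. For a union of lots, $|\partial S|$ denotes its perimeter.

**Theorem 1.** *Write $M=N/\Delta^2$.*

*(i) Give every axis-parallel rectangle tolerance $\Delta$. Fix $\eta\in(0,1/2)$, and allow constants to depend on $\eta$. For $N^\eta\le\Delta\le c\sqrt N$,*
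$$\operatorname{price}\asymp M\log^3M.$$

*(ii) Give every convex district tolerance $\Delta$. For $CN^{3/8}\le\Delta\le c\sqrt N$,*
$$\operatorname{price}\asymp M^4.$$
*Consequently, for large $N$, the price is at least $cN$ at all smaller tolerances.*

*(iii) Give every nonempty union of lots $S$ tolerance $D|\partial S|$. For $C\le D\le c(\log N)^{3/4}$,*
$$Ne^{-CD^{4/3}}\le\operatorname{price}\le Ne^{-cD^{4/3}}.$$

Part (i) also applies when the two coordinates are attributes such as age and income. Up to logarithms, its price grows as $\Delta^{-2}$. In part (ii) the price grows as $\Delta^{-8}$. The reason is that a convex boundary can include or exclude many thin caps independently, so the counts must be controlled on caps of every position and direction. The exponent $4/3$ in part (iii) comes from the grid matching problem of Leighton and Shor (1989).

## 3 Theoretical characterization of the price of fidelity

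Theorem 1 rests on a result that makes no geometric assumptions. Proofs are in Appendix B.

### 3.1 Formal definitions

Let $g$ be a standard Gaussian vector in $\mathbb R^N$, and let $\epsilon$ be uniform on $\{\pm1\}^N$. Write $|\cdot|$ and $\operatorname{dist}$ for the Euclidean norm and distance. The *small-ball exponent* of $T$ is
$$L(T)=-\log\Pr(g\in T).$$

Labels are integers, so very small tolerances can be infeasible. Call $T$ *roundable* if, for each set $I$ of people, some vector $\chi$ with entries $\pm1$ on $I$ and $0$ elsewhere satisfies $2K\chi\in T$. For a common tolerance $\Delta$, this says that $\Delta$ is at least $2K$ times the hereditary discrepancy of the family.

### 3.2 Results: Fidelity and small-ball probability

**Theorem 2.** *For every family of groups and tolerances:*

*(i) If $T$ is roundable, then* $\operatorname{price}(T)\le C\,L(T/8)$.

*(ii)* $\operatorname{price}(T)\ge c\,\mathbb E\operatorname{dist}^2(\epsilon,CT)$.

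*(iii)* $1+\operatorname{price}(T)\ge c\,L\big(C\sqrt{\log N}\,T\big)/\log^2N$.

No constant depends on the number of groups or on how they overlap. The dilation in part (iii) cannot be removed. If the groups are single people with tolerance $2K$, the price is zero, while $L(sT)\ge N\Pr(|g_1|>2Ks)$.

For intuition, shifting a person's label probabilities by $v$ costs about $v^2$, because the cases closest to the threshold can be changed first. Fidelity requires shifts that move the count noise into $T$, which gives part (ii). For part (i), we bound the dual linear program by a Gaussian supremum with a quadratic penalty. A contraction principle and the functional Santaló inequality then turn that supremum into $L$.

As an example, take $r$ crossing partitions, such as county, age and party, with $m$ groups in total and tolerance $4Kr$. The Beck–Fiala theorem bounds the hereditary discrepancy by $2r$. Šidák's inequality bounds the Gaussian measure of an intersection of symmetric slabs below by the product of their measures. Hence the price is $O(m\log N)$ people.

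## 4 Discussion

Sampling is not the only way to protect groups that a vendor cannot list. It suffices to specify a family containing them whose small-ball exponent is $o(N)$, at roundable tolerances. The labels then keep all but a vanishing share of their accuracy advantage over sampling.

Our unbiased rule uses the score distributions. The integer program that simply maximizes $\sum_i\langle a_i,q_i\rangle$ subject to $T$-fidelity does not. It is at least as accurate on every dataset, so it inherits all our accuracy guarantees, although it need not be unbiased.

**Limitations and extensions.** The results are theoretical, and the constants are not optimized. They do not address miscalibration, dependence within households, or scores supported on a few values. Unbiasedness refers to groups defined by the fixed attributes, not by the scores themselves. For general families, logarithmic gaps remain between parts (i) and (iii) of Theorem 2. We also make no claim that the programs can be solved efficiently for every family.

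## 5 Methodological Details

**Local thresholding.** Choose $\lambda_i$ to minimize
$$\mathbb E\big[\max_y(q_{iy}-\lambda_y)+\langle\lambda,q_i\rangle\big]\quad\text{subject to }\textstyle\sum_y\lambda_y=0.$$
This function is convex, and it is coercive because $\mathbb Eq_{iy}\ge1/(BK)$. Ties have probability zero, so it is differentiable, and its first-order condition is $\mathbb Ea_i^0=\mathbb Eq_i$.

For $a$ in the simplex, define the *margin loss*
$$\ell_i(a)=\langle a_i^0-a,\ q_i-\lambda_i\rangle\ge0.$$
Every class is chosen with positive probability, so the offsets differ by at most $1$ and $\ell_i\le2$. For any unbiased rule,
$$\sum_i\mathbb E\langle a_i^0-a_i,q_i\rangle=\sum_i\mathbb E\,\ell_i(a_i).\tag{1}$$
Thus local thresholding is the most accurate unbiased rule, and the price is the least expected margin loss of an unbiased, $T$-faithful rule.

**Joint optimization.** Allow each $a_i$ to be a point of the simplex, depending on all scores. Minimize the right side of (1) over unbiased, $(T/2)$-faithful choices. The program is feasible, since one may take $a=q$.

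**Rounding.** We adapt the binary rounding of Lovász, Spencer and Vesztergombi (1986). Suppose $T$ is roundable and all entries $a_{iy}$ are multiples of $2^{-j}$, with $j\ge1$. Each person has an even number of entries that are odd multiples. Pair these entries.

For each pair of classes $\{y,z\}$, take a sign vector $\chi\in T/(2K)$ on the people for whom $y$ and $z$ are paired. Multiply it by a single fair random sign. Add $2^{-j}\chi$ to column $y$ and subtract it from column $z$.

Rows stay in the simplex, means are preserved, and entries become multiples of $2^{1-j}$. Iterating produces labels. Each column moves in total by an element of $\frac{K-1}{2K}T\subseteq T/2$. For non-dyadic $a$, approximate and take a subsequential limit of the resulting distributions on the finite set of labelings.

The rounded rule is therefore unbiased and $T$-faithful, with the same expected loss as the fractional solution.

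## A Extended Related Work

### A.1 Discretization and subgroup guarantees

The closest work is Dong et al. (2024), which introduces aggregate posterior matching and measures its accuracy empirically for one partition at a time. Multicalibration (Hébert-Johnson et al., 2018) and subgroup fairness (Kearns et al., 2018) handle rich overlapping families, but constrain the population behavior of a predictor.

*Contribution to this literature.* We price guarantees on realized counts, at tolerances below the sampling noise, and give upper and lower bounds.

### A.2 Rounding and discrepancy

Budish et al. (2013) round fractional assignments while respecting two hierarchies of constraints. Akbarpour and Nikzad (2020) satisfy further constraints approximately. Discrepancy theory covers arbitrary families (Lovász et al., 1986; Doerr and Srivastav, 2003). Applying any mean-preserving rounding directly to the scores gives exactly the accuracy of Thompson sampling, and hence only an $O(N)$ bound on the price. Gaussian measure is a known criterion for the existence of partial colorings (see Rothvoss, 2017). Borst et al. (2022) use discrepancy to bound the gap between random integer programs and their relaxations.

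*Contribution to this literature.* We show that Gaussian measure also controls the objective value lost to the constraints, a loss already present in the relaxation. Borrowed techniques are credited where they are used below.

## B Theoretical analysis

We repeatedly use Anderson's inequality: translating a symmetric convex set cannot increase its centered Gaussian measure.

### B.1 Proof of Theorem 2

For $z\in\mathbb R^K$, define the random functions
$$f_i(z)=\min_y\big[\ell_i(e_y)+\langle z,e_y-q_i\rangle\big],\qquad F_i(z)=\max\{f_i(z),-m_0\},$$
where $m_0=3BK^2$. Both are $\sqrt2$-Lipschitz.

**Lemma 3.** *There is $\beta=\beta(K,B)>0$ such that $\mathbb EF_i(z)\le-\beta F_i(z)^2$ for every $z$ and every value of $q_i$ on the right side.*

*Proof.* Drop the index $i$ and let $\omega=\max_yz_y-\min_yz_y$. Then $|f(z)|\le\omega$. Choosing $y$ to minimize $z_y$ gives $f(z)\le2-\omega\min_yq_y$. In particular, $|F(z)|\le m_0\min(\omega,1)$. It therefore suffices to prove $\mathbb EF(z)\le-c\min(\omega^2,1)$.

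If $\omega>m_0$, then $F(z)\le2-m_0\min_yq_y$. Since $\mathbb E\min_yq_y\ge1/(BK^2)$, we get $\mathbb EF(z)\le-1$.

If $0<\omega\le m_0$, then $F=f$, and the unbiasedness of $a^0$ gives
$$-\mathbb EF(z)=\mathbb E\max_y\big[\langle z,a^0-e_y\rangle-\ell(e_y)\big].$$
The maximum is nonnegative. Put $\delta=\omega/K$. There is a nonempty proper set $H$ of classes on which $z$ exceeds all its other coordinates by at least $\delta$. Let
$$\rho(q)=\max_{y\in H}(q_y-\lambda_y)-\max_{y\notin H}(q_y-\lambda_y).$$
On the strip $\{0<\rho<\delta/2\}$, the maximum above is at least $\delta/2$.

By unbiasedness, both $\{\rho>0\}$ and $\{\rho<0\}$ have uniform measure at least $v_0=1/(B^2K)$. Either the strip has measure at least $v_0/2$, or $\min(\rho_+,\delta/2)$ takes each of the values $0$ and $\delta/2$ on a set of measure at least $v_0/2$. The gradient of this function is bounded and vanishes almost everywhere off the strip. In the second case, the $L^1$ Poincaré inequality on the simplex therefore gives the strip measure at least $c\delta$. In both cases $-\mathbb EF(z)\ge c\delta\min(\delta,1)$. ∎

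The next lemma combines two known ideas. The first is Mourtada's (2023, Theorem 4.1) comparison inequality for the Wills functional, which we need with an added penalty. The second is the link between Gaussian concentration and the Santaló inequality (Lehec, 2008).

**Lemma 4.** *Let $A\subseteq\mathbb R^d$ be closed, symmetric and convex, with nonempty interior, support function $h$ and standard Gaussian measure $\gamma(A)$. If $\phi:\mathbb R^d\to\mathbb R^N$ is $1$-Lipschitz, then*
$$\mathbb E\sup_u\Big[\langle g,\phi(u)\rangle-\tfrac12|\phi(u)|^2-h(u)\Big]\le-\log\gamma(A).$$

*Proof.* By monotone convergence, it suffices to treat finitely many points $u_j$ with $h(u_j)<\infty$. Let $g'$ be an independent standard Gaussian vector in $\mathbb R^d$. For $t\in[0,1]$, put
$$X_j=\sqrt{1-t}\,\langle g,\phi(u_j)\rangle+\sqrt t\,\langle g',u_j\rangle,\qquad x_j=e^{X_j-\frac12\operatorname{Var}X_j-h(u_j)}.$$
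Let $H(x)=\|x\|_p$, with $p>1$. Gaussian integration by parts gives
$$\frac d{dt}\mathbb EH(x)=\frac12\sum_{j,k}\big(\langle u_j,u_k\rangle-\langle\phi(u_j),\phi(u_k)\rangle\big)\,\mathbb E[x_jx_k\partial_{jk}H].$$
Homogeneity gives $\sum_kx_k\partial_{jk}H=0$, so the derivative equals
$$-\frac14\sum_{j\ne k}\big(|u_j-u_k|^2-|\phi(u_j)-\phi(u_k)|^2\big)\,\mathbb E[x_jx_k\partial_{jk}H].$$
This is nonnegative, because the mixed partial derivatives of $H$ are nonpositive. Let $p\to\infty$ and apply Jensen's inequality. The expectation in the lemma is at most
$$\log\mathbb E\exp\sup_u\big[\langle g',u\rangle-\tfrac12|u|^2-h(u)\big]=\log\mathbb E\,e^{\operatorname{dist}^2(g',A)/2}.$$

The functional Santaló inequality (Ball, 1986) states that $\int e^{-V}\int e^{-V^*}\le(2\pi)^d$ for even convex $V$ with $0<\int e^{-V}<\infty$, where $V^*$ is the Legendre transform. Take $V(w)=|w|^2/2$ on $A$ and $V=\infty$ elsewhere. Then $V^*(x)=(|x|^2-\operatorname{dist}^2(x,A))/2$, and the inequality reads $\gamma(A)\,\mathbb Ee^{\operatorname{dist}^2(g',A)/2}\le1$. ∎

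**Proof for Part (i).** By Section 5, it suffices to bound the value $P$ of the fractional program. Let $h$ be the support function of $(T/2)^K\subseteq\mathbb R^{N\times K}$.

The $(T/2)$-faithful fractional rules form a nonempty, convex, weakly compact subset of $L^2$. The minimax theorem therefore lets us dualize unbiasedness, with a deterministic multiplier $\theta$. The remaining minimization is pointwise in $q$. Dualizing fidelity there, with multiplier $u$, gives
$$P=\sup_\theta\ \mathbb E\sup_u\Big[\sum_if_i(\theta_i+u_i)-h(u)\Big].$$

Fix $\theta$. Write $F(u)=(F_i(\theta_i+u_i))_{i\le N}$ and $b(u)=\sum_i\mathbb EF(u)_i-h(u)$. We use $f_i\le F_i$ and symmetrize while keeping the offset $b$, as in Liang et al. (2015). With $\epsilon$ and $g$ independent of the scores, the expectation is at most
$$\begin{aligned}
\mathbb E\sup_u\Big[\sum_i\big(F(u)_i-\mathbb EF(u)_i\big)+b(u)\Big]
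&\le\mathbb E\sup_u\big[2\langle\epsilon,F(u)\rangle+b(u)\big]\\
&\le\mathbb E\sup_u\big[\sqrt{2\pi}\,\langle g,F(u)\rangle-\beta|F(u)|^2-h(u)\big].
\end{aligned}$$
The first inequality introduces an independent copy of the scores and splits $b$ equally between the copies. The second uses Jensen's inequality, $\mathbb E|g_i|=\sqrt{2/\pi}$, and Lemma 3.

Condition on the scores and multiply by $\tau=\beta/\pi$. The map $\phi=\tau\sqrt{2\pi}\,F$ is $1$-Lipschitz in the variable $u'=2\sqrt\pi\,\tau u$. The bracket becomes
$$\langle g,\phi\rangle-\tfrac12|\phi|^2-h(u')/(2\sqrt\pi).$$
Lemma 4, with $A=(T/(4\sqrt\pi))^K$, gives $P\le(\pi K/\beta)\,L(T/8)$.

**Proof for Part (ii).** Fix an unbiased, $T$-faithful rule. The variable $\xi_i=a^0_{i1}-q_{i1}$ has mean zero and satisfies $\min_yq_{iy}\le|\xi_i|\le1$. Hence $\mathbb E\xi_i^2\ge\sigma^2$, where $\sigma=1/(BK^2)$.

Given the scores, draw independent signs $\epsilon_i$ with means $\sigma^2\xi_i/\mathbb E\xi_i^2$. Then $\epsilon$ is uniform and $\mathbb E[\xi_i\mid\epsilon]=\sigma^2\epsilon_i$. Moreover, the density of $q_i$ given $\epsilon$ is at most $2B$.

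Let $\delta_i$ be the gap between the two largest coordinates of $q_i-\lambda_i$. The density bound gives $\Pr(\delta_i\le t\mid\epsilon)\le Ct$. Put $p_i=\Pr(a_i\ne a_i^0\mid\epsilon)$. Since a changed label loses at least $\delta_i$,
$$\mathbb E[\ell_i(a_i)\mid\epsilon]\ge\int_0^\infty(p_i-Ct)_+\,dt\ge cp_i^2.$$
By convexity, the vector with entries $w_i=\mathbb E[a_{i1}-q_{i1}\mid\epsilon]$ lies in $T$. It also satisfies $|\sigma^2\epsilon_i-w_i|\le p_i$. Sum over $i$ and use (1).

**Proof for Part (iii).** Let $T'=\sigma^{-2}T$ and $\Phi=\mathbb E\operatorname{dist}^2(\epsilon,T')\le N$. Let $\mathbb B$ be the Euclidean unit ball. Since all tolerances are at least $1$, we have $N^{-1/2}\mathbb B\subseteq T'$. Put
$$s=3\sqrt{\log N},\qquad A=s(T'\cap\sqrt N\,\mathbb B),\qquad r=s\sqrt{8(1+\Phi)}.$$

Let $\bar g$ be $g/s$ with its coordinates clipped to $[-1,1]$. It equals $g/s$ with probability at least $7/8$. It is also a conditional mean of a uniform sign vector, so $\mathbb E\operatorname{dist}^2(\bar g,T')\le\Phi$. Its nearest point in $T'$ has norm at most $\sqrt N$. Markov's inequality now gives
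$$\Pr(g\in A+r\mathbb B)\ge3/4.$$
By Borell's lemma, the polar body $U$ of $A+r\mathbb B$ has Gaussian width $\mathbb E\sup_{u\in U}\langle g,u\rangle\le C$.

The low $M^*$ estimate (Pajor and Tomczak-Jaegermann, 1986) states that a symmetric convex body of Gaussian width $W$ has a central section of codimension $k$ and radius at most $CW/\sqrt k$. Apply it to $U$ with $k=\lceil Cr^2\rceil$, taking the zero subspace if $k\ge N$. On the resulting subspace $E$, the support function of $A+r\mathbb B$ is at least $2r|u|$. That of $A$ is thus at least $r|u|$, which means $r\mathbb B\subseteq A+E^\perp$.

The components in $E^\perp$ have norm at most $r+s\sqrt N\le N^C$, so they can be covered by $N^{Ck}$ balls of radius $N^{-1/2}$. Thus $N^{Ck}$ translates of $3A$ cover $A+r\mathbb B$. Anderson's inequality gives
$$L(3sT')\le Ck\log N\le C(1+\Phi)\log^2N.$$
Part (ii) completes the proof. ∎

### B.2 Proof of Theorem 1

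View vectors in $\mathbb R^N$ as functions that are constant on lots and zero outside the square, so that inner products are integrals. For a power of two $s\le n$, let $P_s$ average over the dyadic cells of side $s$.

For the lower bounds, let $w$ be the point of $CT$ nearest to $\epsilon$, with $C$ as in Theorem 2(ii), and put $v=\epsilon-w$. It suffices to bound $\mathbb E|v|^2$ below. We write $\Delta'=C\Delta$ and $D'=CD$ for the tolerances of $w$. We use Khintchine's inequality in the form $\mathbb E|\langle\epsilon,x\rangle|\ge|x|/\sqrt2$ for $x\in\mathbb R^N$.

**Lemma 5.** *Let $\|\cdot\|$ be a seminorm, let $b\le n$ be a power of two, and let $t>0$. Suppose that $\Pr(\|P_ng\|\le tn/b)\ge1/2$, and that*
$$\Pr(\|g-P_sg\|\le ts/b)\ge2^{-N/s^2}$$
*for every power of two $s\in[b,n]$. Then $\Pr(\|g\|\le3t)\ge e^{-CN/b^2}$.*

*Proof.* Decompose $g$ into the independent terms $g-P_bg$, $P_ng$, and $g^{(k)}=(P_{s/2}-P_s)g$ for $s=2^kb\le n$, $k\ge1$.

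The term $g^{(k)}$ is an independent summand of $g-P_sg$, so Anderson's inequality gives $\Pr(\|g^{(k)}\|\le2^kt)\ge2^{-N/s^2}$. Shrinking a set in dimension $d$ by a factor $\alpha\le1$ multiplies its Gaussian measure by at least $\alpha^d$. Here $d=3N/s^2$, so
$$\Pr(\|g^{(k)}\|\le2^{-k}t)\ge2^{-(6k+1)4^{-k}N/b^2}.$$
Likewise $\Pr(\|P_ng\|\le t)\ge b/(2n)$. Multiply these bounds with the hypothesis at $s=b$. ∎

**Proof for Part (i).**

*Upper bound.* Any set of at most $N$ planar points has discrepancy $O(\log^{3/2}N)$ for axis-parallel rectangles (Nikolov, 2017). The weight vector of a rectangle is a convex combination of indicators of lattice rectangles, possibly empty. Hence $T$ is roundable.

The cumulative sums of $g$ are the lattice values of a Brownian sheet. The sheet on $[0,1]^2$ stays within $\pm\delta$ with probability at least $\exp(-C\delta^{-2}\log^3(1/\delta))$ for $\delta\le1/2$ (Bass, 1988; see also Talagrand, 1994). Take $\delta=\Delta/(32n)$ and apply Theorem 2(i).

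*Lower bound.* We adapt the Riesz product method of Halász and of Temlyakov (1995). Let $\psi$ take the values $+1,-1,-1,+1,-1,+1,+1,-1$ on the eighths of $[0,1)$. It is orthogonal to quadratic polynomials. For an $8$-adic interval $I$, let $\psi_I$ be its copy on $I$, and let $\Lambda_I(x)=\int_0^x\psi_I$.

The function $\Lambda_I$ is supported on $I$, affine on each eighth of $I$, and orthogonal to affine functions. The $\Lambda_I$ are therefore mutually orthogonal. So are their tensor products $\Lambda_R$ over $8$-adic rectangles $R$, which have norm $\kappa\operatorname{area}(R)^{3/2}$ for an absolute constant $\kappa$. Define $\psi_R$ likewise. With $W(x,y)=\int_0^x\int_0^yw$, we have
$$\langle w,\Lambda_R\rangle=\langle W,\psi_R\rangle,\qquad\|W\|_\infty\le\Delta'.$$

Let $H=\lfloor\eta\log_8M\rfloor$. Choose a power $b$ of $8$ such that $A=b^28^H$ satisfies $C_1\Delta/H\le\sqrt A<8C_1\Delta/H$, where $C_1$ is a large constant. The assumed range of $\Delta$ ensures that $H\ge1$, that $b$ exceeds any prescribed constant, and that $b8^H\le n$.

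For $0\le j\le H$, let $r_j=\sum_R\sigma_R\psi_R$. The sum is over the $8$-adic rectangles of shape $b8^j\times b8^{H-j}$, and $\sigma_R\in\{\pm1\}$ is the sign of $\langle\epsilon,\Lambda_R\rangle$. For $j_1<\dots<j_k$, the product $r_{j_1}\cdots r_{j_k}$ is a signed sum of the $\psi_R$ of shape $b8^{j_1}\times b8^{H-j_k}$. Call $d=j_k-j_1$ the *depth* of this shape. Its area is $A8^{-d}$, and there are at most $H+1$ shapes of each depth. Thus
$$\Psi:=\prod_{j=0}^H(1+r_j/2)-1=\sum_Rc_R\psi_R,$$
where $c_R=\sigma_R/2$ at depth $0$ and $|c_R|\le\frac14(3/2)^{d-1}$ at depth $d\ge1$. The product is nonnegative and has integral $N$, so $\|\Psi\|_1\le2N$.

Put $u=\sum_Rc_R\Lambda_R$. Then $|\langle w,u\rangle|\le2N\Delta'$, and orthogonality gives $\|u\|_2^2\le CHNA^2$. Since $b$ is large, averaging over lots retains at least $95\%$ of the norm of each $\Lambda_R$. Hence
$$\tfrac23\|\Lambda_R\|_2\le\mathbb E|\langle\epsilon,\Lambda_R\rangle|\le\|\Lambda_R\|_2.$$
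Summing by depth,
$$\mathbb E\langle\epsilon,u\rangle\ge\kappa(H+1)N\sqrt A\,\Big(\frac13-\frac14\sum_{d\ge1}(3/2)^{d-1}8^{-d/2}\Big)\ge\frac\kappa8HN\sqrt A.$$
For large $C_1$, it follows that $\mathbb E\langle v,u\rangle\ge cHN\sqrt A$. Cauchy–Schwarz gives $\mathbb E|v|^2\ge cHN/A\ge cM\log^3M$.

**Proof for Part (ii).**

*Small-ball bound.* Convex subsets of the square have a Hausdorff $\delta$-net of size $\exp(C\sqrt{n/\delta})$ (Bronshtein, 1976). If two of them are within distance $\delta\le n$, their symmetric difference has area at most $Cn\delta$ in total, and at most $C\delta$ in each lot. In particular, their weight vectors have Euclidean metric entropy at most $Cn/\rho$ at radius $\rho$.

Let $\|x\|=\sup_S|\langle S,x\rangle|$. A convex boundary meets $O(n/s)$ cells of side $s$, so $|S-P_sS|\le C\sqrt{ns}$. Dudley's entropy bound gives
$$\mathbb E\|g-P_sg\|\le C\int_0^{C\sqrt{ns}}\sqrt{n/\rho}\,d\rho\le Cn^{3/4}s^{1/4}.$$
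Also $\mathbb E\|P_ng\|\le n$. By Markov's inequality, Lemma 5 applies with $t=Cn^{3/4}b^{1/4}$. Choose the largest power of two $b$ with $3t\le\Delta/8$. The range of $\Delta$ gives $1\le b\le n$ and $b\asymp\Delta^4/n^3$. Therefore $L(T/8)\le CN/b^2\le CM^4$.

*Roundability.* Fix a set $I$ of people. For $s=2,4,\dots,n$, pair the still unpaired members of $I$ inside each cell of side $s$, leaving at most one. Each cell creates at most two pairs. Give the members of each pair opposite signs, independently and uniformly.

A pair $\{i,i'\}$ contributes $\pm(S_i-S_{i'})$, which vanishes unless its cell meets the boundary of $S$. The coefficient vector at level $s$ thus has norm at most $C\sqrt{n/s}$. It moves by at most $C\delta\sqrt{n/s}$ when $S$ moves by $\delta\le1$. By Dudley's bound, the expected supremum at this level is at most
$$C\sqrt{n/s}\int_0^1(n/\delta)^{1/4}\,d\delta\le Cn^{3/4}s^{-1/2}.$$
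Sum over $s$, and add $1$ for a possible unpaired person. Some coloring has discrepancy at most $CN^{3/8}$. Theorem 2(i) now gives the upper bound.

*Lower bound.* We use Schmidt's (1975) idea of removable caps, together with near-orthogonality across directions. Set
$$m=\lfloor N/(64\Delta')^2\rfloor,\qquad d=n/(16m^2),\qquad A=dn/m.$$
In the assumed range, $m\asymp M$ and $d$ exceeds any prescribed constant.

Divide $[0,n]$ into $m$ equal intervals $I_j$. For $s\in[0,1/4]$ and $t\in[0,n/4+d]$, consider the parabola $y=x^2/(4n)+sx+t$, which stays inside the square. Let $C_j(s,t)$ be the cap between the parabola and its chord over $I_j$. Its area is $2A/3$, and its vertical thickness $\varphi(x)\le d$ does not depend on $s$ or $t$.

The region above the parabola stays convex when any set of caps is deleted. Compare deleting the caps on which $w$ has positive integral with deleting the others. This gives $\sum_j|\langle w,C_j(s,t)\rangle|\le2\Delta'$.

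For $t\le n/4$, put $\psi_{jst}=\mathbf 1_{C_j(s,t)}-\mathbf 1_{C_j(s,t+d)}$. The average of $|\langle w,\psi_{jst}\rangle|$ over $j$ is at most $4\Delta'/m\le\sqrt A/4$. The two caps have disjoint interiors, and each contains at least $2A/3-Cn/m\ge A/2$ whole lots. Hence $\mathbb E|\langle\epsilon,\psi_{jst}\rangle|\ge\sqrt A/2$. The triangle inequality and Jensen's inequality give
$$\sum_j\int_0^{1/4}\!\!\int_0^{n/4}\mathbb E\langle v,\psi_{jst}\rangle^2\,dt\,ds\ \ge\ \frac{mn}{16}\cdot\frac A{16}=\frac{Nd}{256}.\tag{2}$$

For the reverse estimate, let $\tilde v(x,y)=v(x,y+x^2/(4n))$ and $k_x=\mathbf 1_{[0,\varphi(x)]}-\mathbf 1_{[d,d+\varphi(x)]}$. Let $V(x,\omega)$ be the Fourier transform of $\tilde v$ in $y$. Extend the definition of $\psi_{jst}$ to all real $s$ and $t$. The Fourier transform of $\langle v,\psi_{jst}\rangle$ in $t$ is
$$\int_{I_j}V(x,\omega)\,\overline{\hat k_x(\omega)}\,e^{2\pi i\omega sx}\,dx.$$
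We have $|\hat k_x(\omega)|\le d\min(2,2\pi d|\omega|)$, and so $|\hat k_x(\omega)|^2\le4\pi d^3|\omega|$. Plancherel's theorem, first in $t$ and then in $s$, gives
$$\sum_j\iint_{\mathbb R^2}\langle v,\psi_{jst}\rangle^2\,dt\,ds=\int_0^n\!\!\int_{\mathbb R}|V(x,\omega)|^2\frac{|\hat k_x(\omega)|^2}{|\omega|}\,d\omega\,dx\le4\pi d^3|v|^2.$$
Together with (2), this yields $\mathbb E|v|^2\ge N/(1024\pi d^2)=m^4/(4\pi)$. The final assertion of part (ii) follows because reducing tolerances cannot reduce the price.

**Proof for Part (iii).** Let $G_s$ be the maximum of $|\langle g,S\rangle|/|\partial S|$ over nonempty sets of lots in a square of side $s$. Ding and Wirth (2023, Theorem 1.6, Proposition 2.2 and equation (11)), building on Leighton–Shor and Talagrand, show that
$$\mathbb EG_s\asymp(\log2s)^{3/4}.\tag{3}$$
They treat connected sets, and the general case follows by splitting into components. We also use $|\partial S|\ge4\sqrt{\#S}$, where $\#S$ is the number of lots in $S$.

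*Roundability.* Order the lots along a snake path, and alternate signs along the members of $I$. Each maximal run of the path inside $S$ contributes at most $1$ in absolute value. There are at most $|\partial S|$ runs, so $D\ge2K$ suffices.

*Small-ball bound.* Let $\|x\|=\max_S|\langle S,x\rangle|/|\partial S|$. Fix a cell $Q$ of side $s$. For $S\subseteq Q$, let $|\partial_QS|$ count only the boundary edges interior to $Q$.

If $\#S\le s^2/2$, then $|\partial S|\le9|\partial_QS|$. To see this, suppose first that $S$ contains a full row or column. At least $s/2$ perpendicular lines then contain an interior boundary edge, while $Q$ has only $4s$ exterior edges. Otherwise, every row or column meeting $S$ contributes at least one interior edge and at most two exterior edges.

For such $S$, with $G_s$ computed in $Q$,
$$|\langle g-P_sg,S\rangle|\le G_s|\partial S|+\frac{\#S}{s^2}\,4sG_s\le2G_s|\partial S|\le18G_s|\partial_QS|.$$
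Since $g-P_sg$ sums to zero on $Q$, the final bound extends to all $S\subseteq Q$ by taking complements. Independently in each cell, $G_s\le2\,\mathbb EG_s$ with probability at least $1/2$. Summing over cells gives
$$\Pr\big(\|g-P_sg\|\le C(\log2s)^{3/4}\big)\ge2^{-N/s^2}.$$
Also $\mathbb E\|P_ng\|\le1/4$. Lemma 5 therefore applies with $t=C(\log2b)^{3/4}$. Choose the largest power of two $b$ with $3t\le D/8$. In the assumed range, $1\le b\le n$ and $\log4b\ge cD^{4/3}$. Theorem 2(i) gives $\operatorname{price}\le CN/b^2\le Ne^{-cD^{4/3}}$.

*Lower bound.* Let $r=\lceil e^{C_1D^{4/3}}\rceil$ for a large constant $C_1$. In the assumed range, $r^3\le n$, so the grid contains at least $N/(4r^6)$ disjoint squares of side $r^3$. Divide one of them into $r^2$ blocks of side $r^2$.

By the Berry–Esseen theorem in Wasserstein distance, the normalized block sums of $\epsilon$ can be coupled with independent standard Gaussians at expected error $C/r^2$ each. Let $G$ be the maximum of $|\langle\epsilon,S\rangle|/|\partial S|$ over nonempty unions of blocks. The normalization and the perimeter both scale by $r^2$, so (3) gives
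$$\mathbb EG\ge\mathbb EG_r-C\ge D'+1.$$
For the maximizing $S$, the norm of $v$ on this square is at least
$$|\langle v,S\rangle|/\sqrt{\#S}\ge4(G-D')_+.$$
By Jensen's inequality, each square contributes at least $16$ to $\mathbb E|v|^2$. Hence $\mathbb E|v|^2\ge4N/r^6\ge Ne^{-CD^{4/3}}$. ∎
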